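\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Two Heads, Exponentially Fewer Neighbors: The Optimal $k$ for $k$-NN Attention Just Above Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal $k$ for $k$-NN Attention Just Above Capacity}
\institute{}
\maketitle

\begin{abstract}
In $k$-NN attention, each head keeps only the $k$ best-scoring of the $n$ tokens. We ask how small $k$ can be if each query has $s$ relevant tokens, and each of these must survive in at least one head. Queries and keys are arbitrary real vectors and may depend on the whole input. With $H$ heads of dimension $d$, a classical construction handles $s\le H\lfloor d/2\rfloor$ with $k$ independent of $n$. We determine what happens when $s$ exceeds this capacity by $j$ tokens, for fixed $H$, $d\to\infty$, $1\le j=o(d/\log d)$ and large $n$. A single head needs $k\ge n/\mathrm{poly}(d)$ in the worst case. With two heads, if any fixed fraction $\eta\in(0,1)$ of the queries may fail, the optimum is $k=n\,2^{-(1+o(1))s/j}$. We find the exact exponent for every $H\ge2$. When $j\to\infty$, the optimum is $k=n\,H^{-(1+o(1))s/j}$ even if no query may fail. In particular, one token above capacity, splitting a head in two at the same total width reduces the required $k$ by a factor exponential in the width. The construction stores information about the surplus tokens in the way the other tokens are divided among the heads.
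\end{abstract}

\section{Introduction}

Self-attention lets every token read every other token. In an image, many of these tokens are background or clutter. Wang et al.~\cite{kvt} therefore proposed $k$-NN attention for vision transformers, in which each head discards all but the $k$ highest scores of each query. The method has one parameter. A small $k$ removes more noise, but it may also remove tokens that the query needs.

Lemma~3 of~\cite{kvt} addresses this trade-off. For one head with random keys, and under a sparse linear model for the query, it shows that $k=O(nd^{-c})$ keeps all relevant tokens with high probability, for some $c\in(0,1)$. This sufficient condition leaves two questions open. First, what is the smallest $k$ that any network could use? Second, does it matter that a real layer has several heads, so that a token is lost only when all of them discard it?

We answer both questions in the range where the problem first becomes nontrivial. Up to $H\lfloor d/2\rfloor$ relevant tokens per query can be selected exactly, and we call this number the capacity. We show that a single additional token forces $k$ to be linear in $n$ in the worst case, even if the keys are designed with full knowledge of what every query needs. For one head the constant of proportionality is at least inverse polynomial in $d$. For two or more heads it is exponentially small, and we compute its exponent.

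The exponent has a simple reading. Naming a token, up to a false positive rate of $k/n$, takes $\ln(n/k)$ nats. Each of the $s$ relevant tokens can be sent to any of the $H$ heads, and these choices carry about $s\ln H$ nats. For a surplus $j$ with $1\ll j\ll d/\log d$, we prove that the optimal $k$ satisfies
\[
j\ln(n/k)=(1+o(1))\,s\ln H .
\]
Thus asymptotically all the information in the assignment of tokens to heads can be used to retrieve the surplus tokens, without any extra coordinate, and no choice of queries and keys does better. These results concern what a layer can represent with real-valued queries and keys. They make no claim about margins or training.

\section{Related Work}

\subsection{Top-$k$ Selection and Dimension}
Top-$k$ attention was studied for language by Zhao et al.~\cite{zhao} and for vision in~\cite{kvt}, whose screening lemma adapts the analysis of Fan and Lv~\cite{fanlv}. Exact selection of arbitrary $s$-sets in dimension $2s$ comes from cyclic polytopes~\cite{gale}. It has been applied to sign rank~\cite{afr}, attention~\cite{sanford} and retrieval~\cite{med}. Weller et al.~\cite{weller} and Bangachev et al.~\cite{bangachev} study the dimension needed for exact selection with a margin.

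The closest results that allow false positives come from discrete geometry. B\'ar\'any et al.~\cite{bssu} proved that any $n$ points in $\R^d$ include $\lfloor(d+3)/2\rfloor$ points such that every ball containing them contains $c_dn$ of the points, where $c_d>0$. Smorodinsky, Sulovsk\'y and Wagner~\cite{ssw} obtained $c_d=\Omega(d^{-3})$. For one head whose keys are fixed before the relevant set is chosen, the threshold near $d/2$ and a polynomial lower bound are therefore due to these authors. Self-attention differs in two ways. It has several heads, and it has only $n$ queries, to which the keys can be fitted.

\subsection{Number of Heads}
Splitting a fixed width among heads lowers the rank of each score matrix, which can reduce expressive power~\cite{bhoj,amsel}. Our separation goes in the opposite direction. Unions of $H\ge2$ halfspaces in $\R^d$, $d\ge4$, have VC dimension $\Theta(dH\log H)$~\cite{csikos}. For fixed $H$ this is the same order as for one head of the same total width, so it does not reveal the effect studied here.

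\subsection{Proof Techniques}
The lower bound combines Clarkson--Shor sampling~\cite{cs}, the reversal symmetry behind the upper bound theorem and its extension to levels~\cite{wagner}, and ghost samples~\cite{vc}. It counts key matrices with Warren's theorem~\cite{warren}, in the spirit of~\cite{afr}. The construction uses the squared polynomials of cyclic polytopes, pairwise independence of modular subset sums~\cite{in}, and Behrend's lattice points on a sphere~\cite{behrend}. The new step is to make the assignment to heads encode addresses that other keys can read linearly.

\section{Multi-Head $k$-NN Attention}

\subsection{The Required Number of Neighbors}
A \emph{relevance pattern} is a list of sets $S_1,\dots,S_n\subseteq[n]$, each of size at most $s$. The set $S_l$ contains the tokens relevant to query $l$. Head $h\in[H]$ has queries $\bm q_l^h\in\R^d$ and keys $\bm k_x^h\in\R^d$. Query $l$ is \emph{served with budget $k$} if there are thresholds $\theta_1,\dots,\theta_H$ such that the sets
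\[
U_h=\{x\in[n]:\langle\bm q_l^h,\bm k_x^h\rangle\ge\theta_h\}
\]
satisfy $|U_h|\le k$ for all $h$, and $S_l\subseteq U_1\cup\dots\cup U_H$. Every relevant token then passes the top-$k$ mask of some head, however ties are broken. For $H=1$, the least such $k$ is the quantity bounded in Lemma~3 of~\cite{kvt}.

For $\eta\in[0,1)$, let $k^*_\eta=k^*_\eta(n,s,d,H)$ be the least $k$ such that, for every pattern, some choice of queries and keys serves at least $(1-\eta)n$ queries with budget $k$. The vectors are unconstrained, so a lower bound on $k^*_\eta$ applies whatever layers come before the attention.

Throughout, we write
\[
m=\lfloor d/2\rfloor,\qquad s=Hm+j .
\]
If $j\le0$, then $k^*_0\le m$. Indeed, give each head at most $m$ relevant tokens, place the tokens at distinct reals $t_x$, and use as scores the values of $-\prod_x(t-t_x)^2$, less its constant term, where $x$ runs over the tokens given to that head. From now on $j\ge1$.

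For $1\le i\le H$, with $0\ln0=0$, define
\[
E_i=H\ln H-(H-i)\ln(H-i),\qquad J_i=i\lfloor j/H\rfloor+\min\{i,\ j\bmod H\}.
\]
There are about $e^{mE_i}$ ways to fill $i$ given heads from $Hm$ tokens. The number $J_i$ is the surplus in the $i$ fullest heads when the surplus is spread evenly. Our exponent is
\[
\lambda=\lambda_H(j)=\min_{1\le i\le H}\frac{E_i}{J_i}.
\]
For example, $\lambda_1(j)=0$ and $\lambda_2(j)=2\ln2/j$. Since $E_i\ge i\ln H$ and $J_i\le i\lceil j/H\rceil$, while $J_H=j$, we have
\begin{equation}\label{eq:lambda}
\frac{\ln H}{\lceil j/H\rceil}\le\lambda\le\frac{H\ln H}{j}.
\end{equation}

\subsection{Theoretical Analysis of the Optimal $k$}
We state the results here and prove them in the supplemental material.

\begin{theorem}\label{thm:main}
Fix $H\ge2$. Let $m\to\infty$, with $1\le j=o(m/\ln m)$ and $n\ge e^{\lambda m}$.
\begin{enumerate}
\item[(a)] For every fixed $\eta\in(0,1)$, we have $k^*_\eta=n\,e^{-(1+o(1))\lambda m}$.
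\item[(b)] If $j\to\infty$, then $k^*_0=n\,H^{-(1+o(1))s/j}$.
\item[(c)] If $j$ is fixed, then $k^*_0=n\,e^{-\Theta(m)}$.
\end{enumerate}
\end{theorem}

It follows from two bounds that hold for every $n$.

\medskip\noindent{\bf Limits of any queries and keys.}
The first bound also covers a single head.

\begin{theorem}\label{thm:lower}
Fix $H\ge1$ and $\eta\in[0,1)$. For all sufficiently large $m$, all $1\le j\le m$ and all $n$,
\[
k^*_\eta\ge n\,e^{-\lambda m}\,m^{-H-9}.
\]
\end{theorem}

The bound holds even if only one query in a hundred has to be served. The hard pattern is random and uses a small fraction of the keys. These keys have too few degrees of freedom to adapt to $n$ queries.

\medskip\noindent{\bf Storing addresses in the assignment.}
The second bound is attained by keys that are organized in $B$ modules. Each module lets head $h$ retrieve $b_h$ surplus tokens, and $F$ modules are held in reserve.

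\begin{theorem}\label{thm:upper}
Fix $H\ge2$, nonnegative integers $b_1,\dots,b_H$ with sum $b\ge1$, and $\rho>0$ such that
\begin{equation}\label{eq:rate}
\rho\sum_{h\in I}b_h<E_{|I|}\qquad\text{for all nonempty }I\subseteq[H].
\end{equation}
There are constants $c,C>0$ with the following property. Let $B>F\ge0$ be integers with $m/B\ge C$ and $1\le j\le(B-F)b$. Put
\[
k=2s+2ne^{-\rho m/B},\qquad p=3\sqrt s\,\big(Be^{-cm/B}\big)^{F+1}+2e^{-cm}.
\]
There is a distribution on keys, independent of the pattern, under which each fixed set of at most $s$ tokens can be served with budget $k$ with probability at least $1-p$. Moreover, $k^*_\eta\le k$ whenever $\eta\ge p$, and $k^*_0\le k+psn$.
\end{theorem}

In the construction, each head selects up to $m$ tokens as the double roots of a polynomial. These tokens carry integer labels, and certain sums of labels can be read linearly from the coefficients. A surplus token has a random address, and its key scores highly when the sums equal that address. The query divides its other tokens among the heads so that the sums take the required values.

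\medskip\noindent{\bf One head against two.}
Applying Theorem~\ref{thm:lower} with $H=1$ and Theorem~\ref{thm:main} with $H=2$ gives a separation at equal width.

\begin{corollary}
Fix $\eta\in(0,1)$. Let $D\to\infty$ through multiples of $4$, with $s=D/2+1$ and $n\ge2^{D/2}$. One head of dimension $D$ has $k^*_\eta\ge nD^{-10}$. Two heads of dimension $D/2$ have
\[
k^*_\eta=n\,2^{-(1+o(1))D/2}\qquad\text{and}\qquad k^*_0=n\,2^{-\Theta(D)}.
\]
\end{corollary}

Two heads keep at most $2k$ tokens in total, so the number of irrelevant tokens that reach a query also falls exponentially.

\medskip\noindent{\bf Euclidean neighbors.}
The slow version of $k$-NN attention in~\cite{kvt} ranks keys by Euclidean distance. On a finite set of keys, a halfspace can be replaced by a ball. Conversely, the map $\bm k\mapsto(\bm k,\|\bm k\|^2)$ turns balls into halfspaces in dimension $d+1$. For even $d$ this does not change $m$, so all three theorems also hold for the slow version.

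\section{Conclusion}
For a fixed number $H\ge2$ of heads and a surplus of $o(d/\log d)$ relevant tokens, we have determined the exponent of the smallest $k$ at which $k$-NN attention can serve all but a fixed fraction of the queries. It is governed by the number of ways to divide the relevant tokens among the heads. When every query must be served, we obtain the exact exponent for a growing surplus, but only its order for a bounded one. Larger surpluses remain open. Our keys have a very large dynamic range, and it is also open how much of the gain survives at bounded precision or can be found by training.

\clearpage
\begin{center}\Large\bf Supplemental Material\end{center}

\section{Proof}

{\bf Notations.} Two finite lists of points are \emph{separable} if some affine function is positive on the first and negative on the second. Separability is preserved by small perturbations. Let
\[
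N_i(g)=\frac{(Hg)!}{(g!)^i\,((H-i)g)!}
\]
be the number of ordered choices of $i$ disjoint $g$-subsets of a set of size $Hg$. The standard entropy bounds for multinomial coefficients give
\begin{equation}\label{eq:types}
(Hg+1)^{-H}e^{gE_i}\le N_i(g)\le e^{gE_i}.
\end{equation}
The numbers $E_i$ are nondecreasing in $i$, and they are positive if $H\ge2$.

\subsection*{Proof for Theorem~\ref{thm:lower}}

We first show that one head can separate few sets of more than $m$ points.

\begin{lemma}\label{lem:count}
Let $t>m=\lfloor d/2\rfloor$ and $M\ge1$. In any list of $t+M$ points of $\R^d$, repetitions allowed, the fraction of $t$-element sublists that are separable from their complement is at most $(28t^2/M)^{t-m}$.
\end{lemma}

\begin{proof}
Let $N=t+M$. Perturb the points so that all separable sublists stay separable, and append a coordinate $1$. We obtain $v_1,\dots,v_N\in\R^{d+1}$, any $d+1$ or fewer of which are linearly independent.

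Let $g$ be a standard Gaussian vector in $\R^{d+1}$. For $Z\subseteq[N]$ with $|Z|\le d$, let $f_Z$ be the orthogonal projection of $g$ onto $\{v_x:x\in Z\}^\perp$. Write $f_Z-g=\sum_{x\in Z}\mu_xv_x$. Almost surely every $\mu_x$ is nonzero, and $\langle f_Z,v_x\rangle\ne0$ for $x\notin Z$. In particular, $f_Z$ determines $Z$. Define
\[
Z^\pm=\{x\in Z:\pm\mu_x>0\},\qquad W(Z)=\{x:\langle f_Z,v_x\rangle>0\}.
\]
For disjoint $A,A'\subseteq[N]$, let $\mathcal C(A,A')$ be the cone of all $f$ with $\langle f,v_x\rangle\ge0$ on $A$ and $\langle f,v_x\rangle\le0$ on $A'$.

{\bf Certificates.} If $A$ is separable from $A^c$, then $\mathcal C(A,A^c)$ contains some $f_0\ne0$. With probability $1/2$ we have $\langle g,f_0\rangle>0$, and then the nearest point $f$ to $g$ in this cone is nonzero. The set $Z=\{x:\langle f,v_x\rangle=0\}$ then has size at most $d$. The Karush--Kuhn--Tucker conditions give $f=f_Z$ and $A=Z^+\cup W(Z)$. Hence the number of separable $t$-sets is at most
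\begin{equation}\label{eq:cert}
2\,\E\,\#\{Z:|Z^+|+|W(Z)|=t\}.
\end{equation}

{\bf Reversal.} For fixed $Z$, reflect $g$ in the subspace $\{v_x:x\in Z\}^\perp$. This preserves the law of $g$, fixes $f_Z$ and exchanges $Z^+$ with $Z^-$. So the expected number of $Z$ with $(|Z^+|,|Z^-|,|W(Z)|)=(a,a',w)$ is symmetric in $a$ and $a'$. If $a>m$ and $a+w=t$, then $a'\le d-a\le m$ and $a'+w\le t$. Splitting \eqref{eq:cert} according to whether $|Z^+|\le m$, we bound it by
\begin{equation}\label{eq:half}
4\,\E\,\#\{Z:|Z^+|\le m,\ |Z^+|+|W(Z)|\le t\}.
\end{equation}

{\bf Sampling.} Fix $g$, a set $A$ and an integer $w\ge1$. Form $A'$ by including each index outside $A$ independently with probability $\pi=d/(d+w)$. Consider $Z$ with $Z^+=A$ and $|W(Z)|\le w$. With probability at least $\pi^d(1-\pi)^w$, the set $A'$ contains $Z^-$ and avoids $W(Z)$. In that event the optimality conditions show that $f_Z$ is the nearest point to $g$ in $\mathcal C(A,A')$. These events are therefore disjoint for distinct $Z$. So the number of such $Z$ is at most
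\[
\pi^{-d}(1-\pi)^{-w}=(1+w/d)^d(1+d/w)^w\le(e(d+1))^w\le(2et)^w.
\]

It follows that \eqref{eq:half} is at most $4\sum_{a=0}^m\binom Na(2et)^{t-a}$. Also $\binom Na/\binom Nt\le(t/M)^{t-a}$. The required fraction is thus at most $4\sum_{w=t-m}^{t}\vartheta^w$, where $\vartheta=2et^2/M$. If $\vartheta\le1/5$, this is at most $5\vartheta^{t-m}\le(5\vartheta)^{t-m}$. If $\vartheta>1/5$, the bound $(5\vartheta)^{t-m}$ is trivial. Finally, $10e<28$. \qed
\end{proof}

We now prove the theorem. Implied constants depend only on $H$. Put
\[
n'=\lfloor n/m^4\rfloor,\qquad M=\lceil m^{H+4}e^{\lambda m}\rceil,\qquad N=s+HM.
\]
If $n'=0$, the claim follows from $k^*_\eta\ge1$. Otherwise $n'\ge n/(2m^4)$. For $m\ge8H$ it then suffices to prove $k^*_\eta>n'/(2HM)$. Suppose that this fails.

For each query, draw a \emph{row} of $N$ independent uniform tokens from $[n']$. The first $s$ entries form its relevant set. The other entries are \emph{ghosts}, $M$ for each head. Given keys, call a row \emph{good} if its $s$ relevant positions can be assigned to heads so that, in every head, the assigned keys are separable from the keys of that head's ghosts. Let $\zeta=(1-\eta)/2$, and let $\mathcal E$ be the event that some keys make at least $\zeta n$ rows good. We bound $\Pr(\mathcal E)$ from both sides.

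\medskip\noindent{\bf Lower bound for $\Pr(\mathcal E)$.}
Condition on the relevant entries. Choose queries and keys that serve at least $(1-\eta)n$ queries with budget $k^*_\eta$. For a served query, the ghosts of every head $h$ avoid $U_h$ with probability at least $1-HMk^*_\eta/n'\ge1/2$, and then the row is good. These events are independent across rows. By comparison with a symmetric binomial variable, $\Pr(\mathcal E)\ge1/2$.

\medskip\noindent{\bf One row with fixed keys.}
The law of the rows is unchanged if we first draw them and then shuffle each one uniformly and independently. Condition on the unshuffled rows, and fix the keys. Let $i$ attain the minimum that defines $\lambda$, and put $J=J_i$. Then $E_i=\lambda J$ and $1\le j\le HJ$.

In an assignment of the $s$ positions, define the overload of a head as the positive part of its number of positions minus $m$. The overloads sum to at least $j$. We claim that the $i$ largest sum to at least $J$. This is clear if all of them exceed $\lfloor j/H\rfloor$. Otherwise each of the other $H-i$ overloads is at most $\lfloor j/H\rfloor$, and the $i$ largest sum to at least $j-(H-i)\lfloor j/H\rfloor\ge J$.

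Deleting positions preserves separability. A good row therefore has a set $I$ of at most $i$ heads, and disjoint sets $A_h$ of relevant positions for $h\in I$, such that
\[
|A_h|=m+j_h,\qquad j_h\ge1,\qquad\sum_{h\in I}j_h=J,
\]
and $A_h$ is separable from the ghosts in head $h$. To count these choices, select $I$, then $m$ positions for each of its heads, and then the remaining $J$ positions with their heads. By \eqref{eq:types}, there are at most
\[
2^H\cdot s^je^{mE_i}\cdot(Hs)^J\le2^H\big(Hs^{H+1}e^{\lambda m}\big)^J
\]
choices.

Fix one choice. For each $h\in I$, condition on which entries the shuffle places in the union of $A_h$ and the ghost positions of head $h$. The entries that land in the sets $A_h$ are then independent uniform sublists. By Lemma~\ref{lem:count}, all the separations hold with probability at most $(28s^2/M)^J$. Since $s\le(H+1)m$, the row is good with probability at most
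\[
p_0=2^H\big(28Hs^{H+3}e^{\lambda m}/M\big)^J=O(1/m).
\]
The shuffles are independent, so at least $\zeta n$ rows are good with probability at most $2^np_0^{\zeta n}$.

\medskip\noindent{\bf Upper bound for $\Pr(\mathcal E)$.}
By perturbation, we may restrict $\mathcal E$ to keys in general position in each head. Kirchberger's theorem says that two finite sets in $\R^d$ are separable if and only if every subconfiguration of at most $d+2$ points is separable. In general position, such a subconfiguration is inseparable exactly when a token occurs on both sides, or when it is the Radon partition of $d+2$ distinct points. That partition is determined by the orientations of the $(d+1)$-point subsets.

Consequently, for every outcome of the shuffles, the set of good rows is determined by the signs of the orientation determinants within the unshuffled rows. These are at most $T=HnN^{d+1}$ polynomials of degree $d$ in $v=Hdn'$ variables. Warren's theorem~\cite{warren} states that $T\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(4edT/v)^v$ sign vectors in $\{\pm1\}^T$. Since $\ln N=O(m)$, the logarithm of this bound is
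\[
Hdn'\ln\big(4eN^{d+1}n/n'\big)=O(m^3n')=O(n/m).
\]
For large $m$, a union bound over sign vectors gives $\Pr(\mathcal E)\le(2e\,p_0^\zeta)^n<1/2$. This contradiction proves Theorem~\ref{thm:lower}. \qed

\subsection*{Proof for Theorem~\ref{thm:upper}}

We first describe one head. Fix integers $L,\mu\ge1$ and a finite set $\mathcal T\subset\Z^L$ of \emph{addresses}, all of the same Euclidean norm. The head has finitely many \emph{slots} $a=1,2,\dots$, each with $L$ \emph{registers}. Every token has one of four roles:
\begin{itemize}
\item a \emph{free} token belongs to no slot;
\item a \emph{digit} belongs to one register of one slot and has an integer label;
\item a \emph{switch} belongs to one slot;
\item a \emph{reader} belongs to one slot and has an address in $\mathcal T$.
\end{itemize}
Tokens of the first three roles are \emph{carriers}. Let $R$ be a set of carriers. A slot is \emph{off} if $R$ contains none of its switches. It \emph{displays} $\sigma\in\mathcal T$ if $R$ contains exactly one of its switches and, for each $\ell\in[L]$, exactly $\mu$ digits of its register $\ell$, with labels summing to $\sigma_\ell$. We call $R$ \emph{admissible} if $|R|\le m$ and every slot is off or displays an address. Let $U(R)$ consist of $R$ and all readers whose slot displays their address.

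\begin{lemma}\label{lem:head}
There are keys in $\R^{2m}$ such that, for every admissible $R$, some query and threshold select exactly $U(R)$. There is also a vector $\bm k_*$ whose score reaches the threshold for all of these queries.
\end{lemma}

\begin{proof}
We give each token a linear functional $\phi_x$ on polynomials of degree at most $2m$, with $\phi_x(1)<0$. After a positive rescaling, $\phi_x(1)=-1$. Take the key $(\phi_x(t),\dots,\phi_x(t^{2m}))$. If the query lists the nonconstant coefficients of $P$, the score is $\phi_x(P)+P(0)$. The threshold $P(0)$ therefore selects $\{x:\phi_x(P)\ge0\}$.

A carrier has a position $t_x\in\R$ and the functional $\phi_x(P)=-P(t_x)$. The query for $R$ is given by the monic polynomial
\[
P_R(t)=(t+1)^{2(m-|R|)}\prod_{x\in R}(t-t_x)^2.
\]
For now we allow positions to coincide. Free tokens lie at $0$, and the switches of slot $a$ lie at $a$. A digit of slot $a$ with register $\ell$ and label $\xi$ lies at $a+\epsilon'(\ell+\epsilon\xi)$. We choose $\epsilon$, then $\epsilon'$, and then a large number $\Lambda$. There are finitely many sets $R$, so each choice can be made for all of them at once.

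{\bf Reading the sums.} Suppose slot $a$ displays $\sigma$. In the variable $y=(t-a)/\epsilon'$, the tokens of $R$ in this slot contribute a positive multiple of
\[
u(y)=y^2\prod_{\text{digits }x}(y-\ell_x-\epsilon\xi_x)^2
=u_0(y)+\epsilon\sum_{\ell=1}^L\sigma_\ell u_\ell(y)+O(\epsilon^2),
\]
where $u_0=y^2\prod_\ell(y-\ell)^{2\mu}$ and $u_\ell=-2u_0/(y-\ell)$. The polynomials $u_0,\dots,u_L$ are linearly independent. Choose linear functionals $\psi_0,\dots,\psi_L$ on $\R[y]$ dual to them. For $\tau\in\mathcal T$, put
\[
\chi_\tau=\frac1\epsilon\sum_{\ell=1}^L\tau_\ell\psi_\ell-\Big(\|\tau\|^2-\frac12\Big)\psi_0 .
\]
Then $\chi_\tau(u)=\langle\tau,\sigma\rangle-\|\tau\|^2+\frac12+O(\epsilon)$. Distinct integer vectors of equal norm satisfy $\langle\tau,\sigma\rangle\le\|\tau\|^2-1$. For small $\epsilon$, the value $\chi_\tau(u)$ is therefore positive if $\sigma=\tau$ and negative otherwise. Fix such an $\epsilon$, with $\epsilon|\xi|<1/2$ for all labels.

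{\bf Other roots.} As $\epsilon'\to0$, the roots outside slot $a$ converge to integers other than $a$. Hence $(\epsilon')^{-\deg u}P_R(a+\epsilon'y)$ converges coefficientwise to a positive multiple of $u(y)$. Fix $\epsilon'>0$ so small that $\chi_\tau(P_R(a+\epsilon'y))$ has the sign of $\chi_\tau(u)$, and that only the switches of slot $a$ lie at $a$.

{\bf Switching off.} Give a reader with slot $a$ and address $\tau$ the functional
\[
\phi_x(P)=\chi_\tau\big(P(a+\epsilon'y)\big)-\Lambda P(a).
\]
If the slot displays an address, then $P_R(a)=0$ and the sign is the one just computed. If the slot is off, then $P_R(a)>0$, so $\phi_x(P_R)<0$ for large $\Lambda$. Large $\Lambda$ also gives $\phi_x(1)<0$.

All inequalities for readers are strict. Keep their functionals fixed, and perturb the carrier positions slightly so that they are distinct and differ from $-1$. The inequalities persist, and a carrier now satisfies $\phi_x(P_R)\ge0$ exactly when $x\in R$. Finally, every query has last coordinate $1$, so a large multiple of the last basis vector serves as $\bm k_*$. \qed
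\end{proof}

The next lemma shows that the assignment to heads can set the sums.

\begin{lemma}\label{lem:sum}
Give each of $Hg$ tokens, $g\ge1$, a uniform label in $\Z/M_h\Z$ for each $h\in[H]$, all independently. Fix targets $\tau_h\in\Z/M_h\Z$. With probability at least
\[
1-\sum_{\emptyset\ne I\subseteq[H]}\frac{\prod_{h\in I}M_h}{N_{|I|}(g)},
\]
the tokens can be divided into $H$ parts of size $g$ so that, for every $h$, the $h$-th labels in part $h$ sum to $\tau_h$.
\end{lemma}

\begin{proof}
Let $X$ count the successful ordered partitions. Each succeeds with probability $\prod_hM_h^{-1}$. Two different $g$-sets each contain a token that the other lacks, so their label sums are independent and uniform. Let $I_0$ be the set of indices at which two independent uniform partitions have the same part. Then
\[
\frac{\E X^2}{(\E X)^2}=\E\prod_{h\in I_0}M_h\le1+\sum_{I\ne\emptyset}\Pr(I\subseteq I_0)\prod_{h\in I}M_h .
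\]
Since $\Pr(I\subseteq I_0)=1/N_{|I|}(g)$, Chebyshev's inequality gives the claim. \qed
\end{proof}

We now prove the theorem. If $n<s$, a head can keep every token. Otherwise we enlarge each relevant set to size exactly $s$. If $d$ is odd, we leave one coordinate unused.

\medskip\noindent{\bf Parameters.}
By \eqref{eq:rate}, we can fix $\rho'>\rho$ and $0<\gamma\le1/(5H)$ such that
\begin{equation}\label{eq:slack}
\rho'\sum_{h\in I}b_h<(1-2\gamma)E_{|I|}\qquad\text{for all nonempty }I.
\end{equation}
Call head $h$ \emph{active} if $b_h\ge1$. Fix an integer $G$, divisible by every nonzero $b_h$, with $\rho'(G-2b)>\rho G$. Put
\[
w=\frac{m}{BG},\qquad M_h=\lfloor e^{\rho'b_hw}\rfloor .
\]
Implied constants below depend only on the fixed parameters. Taking $C$ large makes $w$ as large as we need. Since $j\le bB$, we have $s/(BG)=Hw+O(1)$.

There are $B$ modules, each with $G$ registers. In an active head $h$, the registers of a module are grouped into $b_h$ slots of $L_h=G/b_h$ registers. The squared norm takes at most $L_hM_h^2$ values on $\{0,\dots,M_h-1\}^{L_h}$. So this cube has a subset $\mathcal T_h$ of constant norm with
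\begin{equation}\label{eq:behrend}
\ln|\mathcal T_h|\ge\ln\frac{M_h^{L_h-2}}{L_h}\ge\rho'(G-2b_h)w-O(1)\ge\rho Gw=\frac{\rho m}B .
\end{equation}

An \emph{auxiliary kind} in a module consists of an active head and one of the following:
\begin{itemize}
\item the switch role in one of its slots;
\item the reader role in one of its slots;
\item the digit role in one register, with one of three \emph{spare} labels.
\end{itemize}
Let $A\ge3G$ be the number of these kinds in a module. Define
\[
\beta=\frac{\gamma^2HG}{8A},\qquad \nu=\frac{(1-\gamma-\gamma^2)s}{BG},\qquad g=\Big\lfloor\frac{\nu-\beta w}H\Big\rfloor,\qquad\mu=g+\lceil3\beta w\rceil .
\]
Then $\beta\le\gamma^2H/24$, and $g\ge(1-2\gamma)w$ for large $w$. The three spare labels in head $h$ are $0$, $-M_h$ and $-\lceil\sqrt\mu\,\rceil M_h$.

\medskip\noindent{\bf Random roles.}
Each token independently receives one of three types.
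\begin{itemize}
\item With probability $\gamma$, it is free in all heads.
\item With probability $\gamma^2$, it is \emph{auxiliary}, with a uniform module and kind. It has the corresponding role in one head and is free in the others. A reader in head $h$ gets a uniform address in $\mathcal T_h$.
\item Otherwise it is a \emph{main} token, with a uniform module and register. In each active head $h$ it is a digit of that register, with an independent uniform label in $\{0,\dots,M_h-1\}$. In inactive heads it is free.
\end{itemize}
Lemma~\ref{lem:head} now supplies the keys of each head. They do not depend on the pattern.

\medskip\noindent{\bf Working modules.}
Fix a set $S$ of $s$ tokens. Until we count false positives, we consider only tokens of $S$, and make all choices by fixed rules from their roles, labels and addresses. Consider two conditions on a module:
\begin{enumerate}
\item[(i)] every register has between $\nu-\beta w$ and $\nu+\beta w$ main tokens;
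\item[(ii)] every auxiliary kind has at least $4\beta w$ tokens.
\end{enumerate}
If they hold, choose the first reader of each slot. The addresses of these readers prescribe a target for each register in each active head. In each register, keep the first $Hg$ main tokens and assign the others, at most $2\beta w+H$, to head $1$. The module \emph{works} if, in addition,
\begin{enumerate}
\item[(iii)] in every register, the $Hg$ tokens can be divided equally among the heads so that, in each active head $h$, the labels of all its assigned main tokens sum to the target modulo $M_h$.
\end{enumerate}

Temporarily replace $|S|$ by a Poisson variable of mean $s$. The modules then become independent. The counts in (i) are Poisson with mean $\nu=\Theta(w)$, and those in (ii) are Poisson with mean $\gamma^2s/(BA)\ge8\beta w$. Hence (i) or (ii) fails with probability $e^{-\Omega(w)}$.

Given (i) and (ii), the labels of the $Hg$ tokens are still independent of the addresses and of the other labels. Apply Lemma~\ref{lem:sum}, noting that $M_h=1$ for inactive heads. By \eqref{eq:types} and \eqref{eq:slack}, condition (iii) fails with probability at most
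\[
G(Hg+1)^H\sum_{I\ne\emptyset}\exp\Big(w\rho'\sum_{h\in I}b_h-w(1-2\gamma)E_{|I|}\Big)=e^{-\Omega(w)}.
\]
So a module fails with probability at most $e^{-cm/B}$, for a constant $c\in(0,1]$. The Poisson variable equals $s$ with probability at least $1/(3\sqrt s)$. In the original model, more than $F$ modules therefore fail with probability at most $3\sqrt s\,(Be^{-cm/B})^{F+1}$.

After decreasing $c$, Chernoff's bound also shows that $S$ has more than $2\gamma^2s$ auxiliary tokens with probability at most $e^{-cm}$. Assume that neither event occurs.

\medskip\noindent{\bf Exact sums.}
Take a register of a working module and an active head $h$. The assigned main labels sum to the target plus $zM_h$, for an integer $0\le z\le\mu$. Write $z=z_1+\lceil\sqrt\mu\,\rceil z_2$ with $0\le z_1,z_2\le\lceil\sqrt\mu\,\rceil$.

The register is short of $\mu$ digits by at least $\beta w-H\ge2\lceil\sqrt\mu\,\rceil$ and by at most $3\beta w+1\le4\beta w$. By (ii), we can add $z_1$ spares of label $-M_h$, then $z_2$ spares of label $-\lceil\sqrt\mu\,\rceil M_h$, and then spares of label $0$ until there are $\mu$ digits. Their sum is exactly the target. Also add one switch to each slot of the module. Every such slot now displays the address of its chosen reader. Over all working modules, there are at least $(B-F)b\ge j$ chosen readers.

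\medskip\noindent{\bf Loads.}
Assign each remaining auxiliary token, other than the chosen readers, to a head in which it is free. This is possible because $H\ge2$. So far each head has received at most
\[
BG\mu+Bb+2\gamma^2s\le(1-\gamma+3H\gamma^2)m+O(B)\le m
\]
carriers, since $\gamma\le1/(5H)$ and $m/B$ is large.

The tokens still to be assigned are free in every head, or are main tokens of failed modules. The slots of failed modules are off, so these tokens can go to any head. Apart from the chosen readers, $S$ has at most $s-j=Hm$ tokens. We can therefore finish the assignment with at most $m$ carriers per head. The resulting sets $R_h$ are admissible, and $S\subseteq\bigcup_hU(R_h)$.

\medskip\noindent{\bf False positives.}
A token outside $S$ is selected only if it is a reader whose slot displays its address. The displayed addresses depend only on the tokens of $S$. By \eqref{eq:behrend}, the number $Y$ of selected tokens outside $S$, over all heads, is thus dominated by a binomial variable with parameters $n$ and $\alpha=e^{-\rho m/B}$. Markov's inequality for $e^Y$ gives
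\[
\Pr(Y\ge2\alpha n+m)\le e^{(e-1)\alpha n-2\alpha n-m}\le e^{-m}.
\]
With total failure probability at most $p$, each head selects at most $s+m+2\alpha n\le k$ tokens. This proves the first assertion.

\medskip\noindent{\bf All queries.}
Given a pattern, some outcome of the random roles makes the construction fail for at most $pn$ queries. Hence $k^*_\eta\le k$ for $\eta\ge p$.

The failed queries have at most $psn$ relevant tokens in total. In head $1$, replace the keys of these tokens by $\bm k_*$. Leave the successful queries and their thresholds unchanged. They lose no selected token and gain at most $psn$. For a failed query, use in head $1$ the query for $R=\emptyset$, which now selects exactly the replaced tokens, and select nothing in the other heads. Every query is served with budget $k+psn$. \qed

\subsection*{Proof for Theorem~\ref{thm:main}}

By \eqref{eq:lambda} and $j=o(m/\ln m)$, we have $\ln m=o(\lambda m)$. If $j\to\infty$, then \eqref{eq:lambda} also gives $\lambda m=(1+o(1))(s/j)\ln H$. All three lower bounds now follow from Theorem~\ref{thm:lower}.

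For the upper bounds, note that $n\ge e^{\lambda m}$ implies $2s\le ne^{-(1-o(1))\lambda m}$. Passing to subsequences, it suffices to treat fixed $j$ and $j\to\infty$.

\medskip\noindent{\bf Fixed $j$.}
In Theorem~\ref{thm:upper}, take $B=1$, $F=0$, and $b_h\in\{\lfloor j/H\rfloor,\lceil j/H\rceil\}$ with sum $j$. The largest sum of $i$ of the $b_h$ is $J_i$, so \eqref{eq:rate} holds for every $0<\rho<\lambda$. Here $p=e^{-\Omega(m)}$. For fixed $\eta>0$ and large $m$, we obtain $k^*_\eta\le2s+2ne^{-\rho m}$. Letting $\rho\uparrow\lambda$ proves (a) in this case. For any one value of $\rho$, the bound $k^*_0\le k+psn$ proves (c).

\medskip\noindent{\bf Growing $j$.}
Take $b_h=1$ for all $h$. Since $E_i\ge i\ln H$, condition \eqref{eq:rate} holds for every $0<\rho<\ln H$. Fix such a $\rho$, then fix $F$ with $c(F+1)\ge2\rho$, and put $B=\lceil j/H\rceil+F$. We have $B\to\infty$ and $m/B=(1+o(1))s/j\gg\ln m$. Hence, for large $m$,
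\[
ps\le m^{O(1)}\big(e^{-2\rho m/B}+e^{-cm}\big)\le e^{-\rho m/B}.
\]
It follows that $k^*_\eta\le k^*_0\le2s+3ne^{-\rho m/B}$. Letting $\rho\uparrow\ln H$ proves (b) and the remaining case of (a). \qed

\end{document}
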